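# A Sharp Convergence Theorem for Sequential Learning with Small Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential learning builds a two layer perceptron with $h$ hidden units on $n$ binary inputs. In the convergence theorem of Marchand, Golea and Ruján the output weights grow as $2^h$ and the hidden weights are unrestricted. We prove that the same function is computed by a wider perceptron with $\exp O(h^{1/3}\log^{2/3}n+\log n)$ hidden units, all output weights equal to one, and integer hidden weights of magnitude at most $\lceil\sqrt n\rceil$. For large $n$ and $C\log n\le h\le n^{1/3}$, with $C$ a large constant, this exponent is optimal in the worst case up to a constant factor. It remains optimal if polynomially bounded integer weights are demanded in only one of the two layers. In particular, a network of polynomial size with polynomially bounded hidden weights can be guaranteed exactly when $h=O(\log n)$.

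## 1 Introduction

A sequential learning procedure adds hidden units one at a time, each cutting off a group of patterns with a common target. Marchand, Golea and Ruján [1] proved that a single output unit can always finish the task. The functions obtained in this way are now called linear decision lists [2]. The theorem makes heavy demands on the precision of both layers. With $h$ hidden units and $n$ inputs, its output weights have about $h$ bits, and the general bound for a hidden weight is of order $n\log n$ bits [3]. We ask what becomes of the theorem when the weights must be small.

Several partial answers are known. Goldmann, Håstad and Razborov [4] showed that large hidden weights can be removed at polynomial cost when the output weights are small, which covers $h=O(\log n)$. Klivans and Servedio [5], and then Podolskii and Proskurin [6], represented lists of length $h$ by polynomials of weight $\exp(h^{1/3+o(1)})$. In the other direction, building on Beigel [7], Buhrman, Vereshchagin and de Wolf [8] obtained a bound which shows that total output weight $\exp\Omega(h^{1/3})$ can be necessary.

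Less is known when the output weights are free. Chattopadhyay and Mande [9] proved that lists of *equality* tests can require exponentially many hidden units of small weight. Chattopadhyay, Mahajan, Mande and Saurabh [10] asked whether linear decision lists can also require more than polynomially many. The sign-rank method of [9] cannot decide this. A list is the sign of a sum of $h+1$ exponentials of affine forms, so its sign-rank is at most $h+1$ (compare [11]).

The present results differ from these in three respects. First, the weights of both layers are bounded independently of $h$. Second, for $C\log n\le h\le n^{1/3}$ we determine the exponent of the cost, in both $h$ and $n$, up to a constant factor. Third, the lower bound allows arbitrary real output weights. The construction (section 2) mostly adapts known tools. The main new work is the matching lower bound (section 3).

## 2 The sequential learning theorem for small weights

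Patterns are vectors $\xi\in\{-1,+1\}^n$ with $n\ge2$. A two layer perceptron with $H$ hidden units computes

$$S_k=\operatorname{sgn}\Big(\sum_{j=1}^n w_{k,j}\xi_j+w_{k,0}\Big),\qquad O=\operatorname{sgn}\Big(\sum_{k=1}^H u_kS_k+u_0\Big),\tag{1}$$

where $\operatorname{sgn}0=+1$. It has *hidden weights at most $w$* if the $w_{k,j}$ with $j\ge1$ are integers of magnitude at most $w$. It is a *committee* if $u_1=\dots=u_H=1$ and $u_0=0$.

A sequential procedure, run on any training set, produces units $S_1,\dots,S_h$ with arbitrary real weights, and signs $s_1,\dots,s_{h+1}$. Let $T_k$ be the indicator of $S_k=s_k$, and put $T_{h+1}=1$. The *learned function* is $f(\xi)=s_k$, where $k$ is the first index with $T_k(\xi)=1$. It agrees with all the targets, and the theorem of [1] realizes it with $u_k=2^{h-k+1}$. Logarithms are natural unless a base is shown, and we write

$$\Delta=h^{1/3}(\log n)^{2/3}.$$

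**Theorem 1. The function learned by any sequential procedure with $h$ units is computed, on all $2^n$ patterns, by a committee with $\exp O(\Delta+\log n)$ hidden units and hidden weights at most $\lceil\sqrt n\rceil$.**

For a function $F$ of the patterns, let $\|F\|$ be the infimum of $\sum_j|c_j|$ over all finite expansions $F(\xi)=\sum_jc_je^{i\theta_j\cdot\xi}$ with $\theta_j\in\mathbb R^n$. This norm satisfies $\|FG\|\le\|F\|\|G\|$. We first show that a small norm gives a small committee. The final sampling step is that of Bruck and Smolensky [12].

**Lemma 1.** *Let $f$ take the values $\pm1$, and let $F$ be real with $fF\ge1/2$ everywhere. Then $f$ is computed by a committee with $O(n^3\|F\|^2)$ hidden units and hidden weights at most $w=\lceil\sqrt n\rceil$.*

*Proof.* Take an expansion with $\sum|c_j|\le2\|F\|$, and put $\delta=\pi/(2w)$. Up to sign, each one-variable factor $e^{i\theta\xi_j}$ has $|\theta|\le\pi/2$. Choose an integer $v$ with $-w\le v<w$ and $v\delta\le\theta\le(v+1)\delta$. For $\xi_j=\pm1$,

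$$e^{i\theta\xi_j}=\lambda e^{iv\delta\xi_j}+\lambda'e^{i(v+1)\delta\xi_j},$$

with $\lambda,\lambda'\ge0$ and $\lambda+\lambda'\le1/\cos(\delta/2)\le e^{1/w^2}$. Substitute this in all $n$ factors and take real parts. Then $F$ is a combination of functions $\cos(\delta\,v\cdot\xi+\phi)$, with integer vectors $v\in[-w,w]^n$, whose absolute coefficients sum to at most $2e\|F\|$.

Any function $g$ on the integers of $[-nw,nw]$ satisfies

$$g(t)=\frac{g(-nw)+g(nw)}2+\sum_{j=-nw}^{nw-1}\frac{g(j+1)-g(j)}2\operatorname{sgn}\big(t-j-\tfrac12\big).$$

For our cosines the absolute coefficients here sum to at most $1+nw\delta\le3n$. Constants $\pm1$ and negatives of units are again units. Hence $F=Y\,\mathbb E[S]$ for a random unit $S$ with weights at most $w$, where $0<Y\le17n\|F\|$.

At each pattern $f\,\mathbb E[S]\ge1/(2Y)$. By Hoeffding's inequality, the vote of $\lceil8nY^2\rceil$ independent copies of $S$ errs there with probability at most $e^{-n}<2^{-n}$. Some choice of the copies is therefore correct on all patterns. ∎

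*Proof of Theorem 1.* Each $T_k$ is the indicator of positivity of an integer affine form whose values have magnitude at most $K=2^{O(n\log n)}$ [3]. On $\mathbb Z_{2K+1}$, the $j$th Fourier coefficient of the indicator of an interval has magnitude at most $1/(2|j|)$ for $0<|j|\le K$. Thus

$$\|T_k\|\le a:=2+\log K=O(n\log n).\tag{2}$$

We use the block construction of [5], with a decaying approximator as in [6, 13]. Cut $1,\dots,h+1$ into $B=\lceil(h+1)/b\rceil$ consecutive blocks of length at most $b$. Let $q=\lceil\sqrt{2b}\rceil$. For $t=b\sin^2\phi$ define

$$p(t)=\Big(\frac{\sin q\phi}{q\sin\phi}\Big)^4=\Big(\sum_{|j|<q}\frac{q-|j|}{q^2}\,C_{|j|}(1-2t/b)\Big)^2,$$

where the $C_j$ are the Chebyshev polynomials. Then $p(0)=1$, and $0\le p(t)\le1/(4t^2)$ for $1\le t\le b$. In particular $\sum_{t=1}^bp(t)<1/2$. Put

$$F_\nu=\sum_{k\in\text{block }\nu}s_kT_k\;p\Big(\sum_{j\in\text{block }\nu,\ j<k}T_j\Big),\qquad F=\sum_{\nu=1}^B5^{B-\nu}F_\nu.\tag{3}$$

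If all the $T_k$ of block $\nu$ vanish, then $F_\nu=0$. Otherwise the nonzero $T_k$ are multiplied by $p(0),p(1),\dots$ in turn, so $F_\nu$ is within $1/2$ of the sign $s_k$ of the first one. Taking the first block $\nu$ of this kind gives

$$fF\ge\tfrac12\,5^{B-\nu}-\tfrac38\,(5^{B-\nu}-1)\ge\tfrac12 .$$

If $t$ is a sum of at most $b$ of the $T_j$, then $\|1-2t/b\|\le3a$. The recurrence $C_{j+1}(z)=2zC_j(z)-C_{j-1}(z)$ gives $\|C_j(1-2t/b)\|\le(7a)^j$. Therefore

$$\|F\|\le(h+1)\,a\,(7a)^{2q}\,5^B .$$

With $b=\lceil(h/\log n)^{2/3}\rceil$ we get $\log\|F\|=O(\Delta+\log n)$, and Lemma 1 completes the proof. ∎

## 3 A task that attains the bound

Let $m=\lfloor n/(2h)\rfloor$. Read $2hm$ of the inputs as the binary expansions of $m$-bit integers $x_1,\dots,x_h,y_1,\dots,y_h$. We call the indices $1,\dots,h$ *sites*, and say that site $i$ *fires* if $x_i>y_i$. Let $f_{h,n}=(-1)^i$, where $i$ is the first site that fires, and $i=h+1$ if none does. Each comparison is one threshold unit, so a sequential procedure can learn this task with $h$ units.

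**Theorem 2. There are constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $1\le h\le n^{1/3}$, every two layer perceptron that computes $f_{h,n}$ with $H$ hidden units and hidden weights at most $w$ satisfies**

$$H(nw+1)\ge e^{c\Delta}.$$

**The output weights and all biases may be arbitrary real numbers.**

The proof follows the magnitude of the weighted sum received by the output unit. When $x_i=y_i$ at most sites, this magnitude can be doubled by spending one digit position of the numbers. The spent positions can then be recovered, at a moderate loss and at the price of setting a few sites aside. Nesting these operations like the wheels of a counter makes the sum larger than any threshold unit needs.

**Preparation.** Put $r=H(nw+1)\ge n$ and suppose that $\log r<c\Delta$. Throughout, $c\le1$ is a sufficiently small constant and $n$ is sufficiently large. Then

$$h>c^{-3}\Big(\frac{\log r}{\log n}\Big)^2\log r,\qquad \log r\le n^{1/9}\log n.\tag{4}$$

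By [3] we may give the output unit integer weights of magnitude $2^{O(H\log(H+1))}$ such that its weighted sum $F$, bias included, never vanishes. Writing $f=f_{h,n}$, we have

$$fF>0,\qquad 1\le|F|<2^{r^2}.\tag{5}$$

We use the parameters

$$Q=2^{\lfloor\sqrt n\rfloor},\quad W=\lceil n^{1/20}\rceil,\quad d=23\sqrt{h\log r},\quad \Lambda=4r^{2+\log_2h},\quad G=\lceil2\log_2(2r\Lambda)\rceil+1 .$$

Let $J$ be the least integer with $W^J\ge r^2$, and let $\ell=G+JW$. Since $J\le41\log r/\log n$, eq. (4) gives

$$Jd\le h/4,\qquad \ell=o(n^{1/6}),\qquad (G+4)W^J\le r^3.\tag{6}$$

In particular $\ell\log_2Q\le m$. Fix the unused inputs and set the surplus high bits to zero, so that each $x_i$ and $y_i$ has $\ell$ digits in base $Q$. Digit 1 is the least significant.

We regard $F$ as a matrix with rows $x=(x_1,\dots,x_h)$ and columns $y=(y_1,\dots,y_h)$. Call such a matrix $\Phi$ *admissible* if $f\Phi\ge0$ and

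$$\Phi(x,y)=\alpha(x)^{\mathsf T}M\beta(y),\qquad \alpha(x),\beta(y)\in\{0,1\}^r,\tag{7}$$

for some real matrix $M$. The matrix $F$ is admissible. Indeed, the contribution of $x$ to a hidden unit takes at most $nw+1$ values, and likewise for $y$. Let $\alpha(x)$ and $\beta(y)$ list the indicators of these values for all hidden units. Each hidden unit, and the constant 1, is then bilinear in $\alpha(x)$ and $\beta(y)$. Replacing some rows and columns by zero preserves admissibility.

**Two facts of linear algebra.** The first uses the volume argument behind the barycentric spanners of Awerbuch and Kleinberg [14]. Its role is close to that of outlier removal [15]. Say that a vector of $\mathbb R^r$ is *covered* by a family of vectors if it is a combination of them whose absolute coefficients sum to at most $2r$. The magnitude of any linear function at that vector is then at most $2r$ times its largest magnitude on the family.

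**Lemma 2.** *In a finite sequence of vectors of $\{0,1\}^r$, $r\ge2$, all but at most $r^3$ terms are covered by the later terms.*

*Proof.* Scan the sequence from its end, keeping a linearly independent list of terms already seen. If the current term is outside the span of the list, append it. If it is in the span and some coefficient has magnitude greater than 2, exchange it with the corresponding member of the list. In every other case it is covered.

An exchange more than doubles the volume spanned by the list. The volume of $k$ independent vectors of $\{0,1\}^r$ lies between 1 and $r^{k/2}$. So there are at most $r+\sum_{k\le r}(k/2)\log_2r\le r^3$ additions and exchanges. ∎

The second fact says that a matrix of low rank with many large entries has a large entry near the diagonal.

**Lemma 3.** *Let $\Sigma$ be a finite set, and let $\Phi$ be a matrix of rank at most $r$ indexed by $\Sigma^h\times\Sigma^h$. Suppose that $|\Phi|\ge\theta>0$ on a fraction at least $\eta>0$ of the entries, and put $\lambda=\log((r+1)^2/\eta)$. Then $|\Phi(x,y)|\ge\theta r^{-\log_2h}$ for some $x,y$ that differ in at most $5\sqrt{h\lambda}$ positions.*

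*Proof.* We may assume $\lambda\le h$. Define a distribution $\rho_j$ on pairs $(x,y)$, independently at each position. With probability $2^{-j}$ the letters $x_i,y_i$ are independent and uniform, and otherwise they equal one uniform letter. Let $p_j$ be the probability under $\rho_j$ that $|\Phi|\ge\theta r^{-j}$. Thus $p_0\ge\eta$.

Draw a pair from $\rho_j$. For $\tau\in\{0,1\}^h$, let $(x^\tau,y^\tau)$ be obtained by exchanging its two letters at the positions where $\tau_i=1$. For independent uniform $\tau,\tau'$, the pair $(x^\tau,y^\tau)$ has law $\rho_j$ and the pair $(x^\tau,y^{\tau'})$ has law $\rho_{j+1}$.

Given the drawn pair, call $\tau$ *large* if $|\Phi(x^\tau,y^\tau)|\ge\theta r^{-j}$. Let $\kappa$ be the fraction of large $\tau$, so that $\mathbb E\kappa=p_j$. If $\kappa>0$, draw $r+1$ large vectors independently and uniformly. The square matrix $\Phi(x^\tau,y^{\tau'})$ that they index is singular, hence not strictly diagonally dominant. So one of its $r(r+1)$ off-diagonal entries has magnitude at least $\theta r^{-j-1}$. By symmetry a given off-diagonal entry does so with probability at least $(r+1)^{-2}$. Hence

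$$p_{j+1}\ge\frac{\mathbb E\kappa^2}{(r+1)^2}\ge\frac{p_j^2}{(r+1)^2},\qquad\text{and so}\qquad p_j>e^{-2^j\lambda}.$$

If $X$ is the number of differing positions under $\rho_j$, then $\mathbb Ee^X\le\exp(2h2^{-j})$. Thus $X>2h2^{-j}+2^j\lambda$ has probability at most $e^{-2^j\lambda}<p_j$. It remains to choose $j$ with $2^j\le\sqrt{h/\lambda}<2^{j+1}$. ∎

**Three moves.** Say that site $i$ is *blocked above $t$* if the number formed by the digits of $x_i$ above position $t$ is smaller than the corresponding number for $y_i$. Such a site cannot fire, whatever its digits $1,\dots,t$ are.

**Lemma 4.** *Let $\Phi$ be admissible and $1\le t\le\ell$. One can discard a fraction at most $r^{-5}$ of the rows, and of the columns, so that from every remaining pair $(x,y)$ with $\Phi(x,y)\ne0$ each of the following moves is possible.*

* **Push.** *Given any set $S$ of sites, strictly increase digit $t$ of $y_i$ for all $i\in S$, change nothing else, and divide $|\Phi|$ by at most $2r$.*
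* **Match.** *Change only digits $1,\dots,t$ of $x$ and $y$, so that these digits of $x_i$ and $y_i$ agree at all but at most $d$ sites, and divide $|\Phi|$ by at most $\Lambda$.*
* **Double.** *Suppose that the digits $t,\dots,\ell$ of $x_i$ and $y_i$ agree on a set $I$ of at least $3h/4$ sites, and that all other sites are blocked above $t$. Change only digit $t$ of the $y_i$, and multiply $|\Phi|$ by at least 2.*

*Proof.* We say that a column is covered by other columns when this holds for their vectors $\beta$.

*Push.* Fix a nonempty $S$. Partition the columns into maximal progressions whose step adds one to digit $t$ at every site of $S$, without carry. The last term of a progression has digit $t$ equal to $Q-1$ at some site. So the number of progressions is at most $h/Q$ times the number of columns. By Lemma 2, each has at most $r^3$ terms not covered by later terms. Discard these, for all $S$. This removes a fraction at most $2^hhr^3/Q\le r^{-6}$, and the move is possible from every other column.

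*Match.* Group the columns into classes according to their digits above $t$. Call $y$ *isolated* if, for some linear function $g$, the inequality $|g(\beta(y'))|\ge|g(\beta(y))|/(2r)$ holds for less than a fraction $r^{-9}$ of the $y'$ in its class.

Draw $\lfloor r^9/2\rfloor+1$ independent uniform columns from a class. By Lemma 2 and symmetry, the first fails to be covered by the others with probability at most $2r^{-6}$. Given that it is isolated, it fails to be covered with probability at least $1/2$. So a fraction at most $4r^{-6}$ of the columns are isolated. Discard them, and treat the rows in the same way.

For a remaining pair, apply the definition first to $y$ and then to $x$. We find that $|\Phi(x',y')|\ge|\Phi(x,y)|/(4r^2)$ on a fraction at least $r^{-18}$ of the product of their two classes. Now use Lemma 3 with $\Sigma=\{0,\dots,Q-1\}^t$ and $\lambda\le21\log r$.

*Double.* We combine Beigel's doubling argument [7] with perturbations spread over many scales, a device familiar from lower bounds for integer comparison [16].

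Fix all digits of the column except digit $t$, and identify the resulting set of columns with the group $\mathbb Z_Q^h$. Let $V$ be the space of functions on this group spanned by the $r$ coordinates of $\beta$. Put

$$L=r^9,\qquad R=\lfloor\sqrt Q\rfloor,\qquad Z=\sum_{j=1}^R\frac1j\ge\frac{\sqrt n}3 .$$

Let $v$ have independent coordinates with $\Pr[v_i=j]=1/(jZ)$ for $1\le j\le R$. In each copy of the group we discard three kinds of columns.

First, discard $y$ if adding or subtracting $LR$ takes some coordinate outside $\{0,\dots,Q-1\}$. This removes a fraction at most $2hLR/Q\le r^{-6}$.

Second, discard $y$ if, with probability greater than $1/2$ over $v$, it is not covered by $y+v,\dots,y+Lv$. For fixed $v$, apply Lemma 2 to a progression of length $L$ with step $v$ and a uniform starting point. This shows that the fraction of uncovered $y$ is at most $r^3/L$. So we remove a fraction at most $2r^{-6}$.

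Third, for $1\le k\le L$ and $z\in\{-1,+1\}^h$, write $zv$ for the coordinatewise product and expand

$$\mathbb E_v\,g(y+kzv)=\sum_{S\subseteq\{1,\dots,h\}}(A_{k,S}\,g)(y)\prod_{i\in S}z_i.\tag{8}$$

Each $A_{k,S}$ is a convolution. Its Fourier multiplier at frequency $\theta$ has magnitude

$$\prod_{i\in S}|\mathbb E\sin(k\theta_iv_i)|\prod_{i\notin S}|\mathbb E\cos(k\theta_iv_i)|\le(2/Z)^{|S|},$$

by the classical bound $|\sum_{j\le R}\sin(j\phi)/j|\le2$. Let $(g_j)$ be an orthonormal basis of $V$ for the uniform probability measure, and put $\gamma=Z/(2\sqrt h)$. The mean over $y$ of

$$\sum_{k,S,j}\gamma^{2|S|}\,|(A_{k,S}\,g_j)(y)|^2$$

is at most $Lr(1+1/h)^h\le3r^{10}$. Discard $y$ if this sum exceeds $r^{16}$, which removes a fraction at most $3r^{-6}$.

Put $D=\lceil140\log r/\log n\rceil$, and note that $\sqrt h/\gamma=2h/Z\le n^{-1/7}$. For a remaining $y$, any $g\in V$ and any $k\le L$, two applications of the Cauchy–Schwarz inequality give

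$$\sum_{|S|>D}|(A_{k,S}\,g)(y)|\le r^8\Big(\sum_{j>D}(h/\gamma^2)^j\Big)^{1/2}\max|g|\le r^{-12}\max|g|.\tag{9}$$

Now let $(x,y)$ satisfy the hypothesis of the move. Let $g=\Phi(x,\cdot)\in V$, rescaled by a positive factor so that $\max|g|=1$. If the move is impossible, then $|g(y)|>1/2$. Since $y$ survived the second discarding,

$$\tfrac12|g(y)|\le2r\sum_{k=1}^L\mathbb E|g(y+kv)|.$$

So some $k$ has $\mathbb E|g(y+kv)|\ge1/(8rL)\ge r^{-11}$. Let $P(z)$ be the function (8) for this $k$.

At the pair $(x,y+kzv)$, site $i$ fires exactly when $i\in I$ and $z_i=-1$, whatever $v$ is. Hence $P(z)$ is zero or has the sign prescribed by the first such site. There is no cancellation in the average, so $|P(1,\dots,1)|\ge r^{-11}$. Also $|P|\le1$, and by (9) $P$ is within $r^{-12}$ of a multilinear polynomial of degree at most $D$.

Suppose that $|P(z)|=\mu\ge r^{-11}$. Let $E\subseteq I$ consist of $10D^2$ sites that precede all sites with $z_i=-1$, and whose signs $(-1)^i$ are opposite to that of $P(z)$. We claim that flipping some of the $z_i$, $i\in E$, gives $|P|\ge2\mu$.

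Assume not, and say $P(z)>0$. Flip each of these coordinates independently with probability $p$, and let $\psi(p)$ be the mean of $P$. Then $|\psi|\le2\mu$ on $[0,1]$ and $\psi(0)=\mu$. Every nonempty set of flips gives $P\le0$, so $\psi(1/|E|)\le\mu/e$. Moreover $\psi$ is within $\mu/10$ of a polynomial of degree at most $D$. That polynomial is bounded by $2.1\mu$ on $[0,1]$, so by Markov's inequality for polynomials its derivative there is bounded by $4.2D^2\mu$. But it falls by at least $0.43\mu$ over an interval of length $1/(10D^2)$. This contradiction proves the claim.

At least $h/5$ of the pairs of sites $\{2i-1,2i\}$ lie in $I$. Divide them into consecutive groups of $10D^2$ pairs, so that each group has $10D^2$ sites of either sign. Start from $z=(1,\dots,1)$ and apply the claim in each group, from the last to the first. Then $|P|$ doubles at least $\lfloor h/(50D^2)\rfloor$ times. By (4) this number exceeds $11\log_2r$, which contradicts $|P|\le1$. So the move is possible.

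In all we have discarded a fraction at most $11r^{-6}\le r^{-5}$ on either side. ∎

**Proof of Theorem 2.** We first arrange that many moves can be made in succession. Let $\mathcal X_0,\mathcal Y_0$ be the sets of all rows and all columns. Given $\mathcal X_k,\mathcal Y_k$, let $\Phi_k$ equal $F$ on $\mathcal X_k\times\mathcal Y_k$ and zero elsewhere. Apply Lemma 4 to $\Phi_k$ for every $t$, and remove the discarded rows and columns to obtain $\mathcal X_{k+1},\mathcal Y_{k+1}$.

A move from $\mathcal X_{k+1}\times\mathcal Y_{k+1}$ ends at a nonzero entry of $\Phi_k$, and hence in $\mathcal X_k\times\mathcal Y_k$. After $r^3$ stages the fraction removed on either side is at most $\ell r^{-2}<1/2$. So some pair $(x,x)$ survives. Starting there, we can make any $r^3$ successive moves whose hypotheses hold, with the stated effects on $|F|$.

Put $\ell_j=G+jW$. For $0\le j\le J$ we define a routine $\Pi_j$ that changes only digits $1,\dots,\ell_j$. It is started at a pair with the following property:

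> $(\ast_j)$ There is a set $I$ of at least $h-(J-j)d$ sites at which $x_i=y_i$, and all other sites are blocked above $\ell_j$.

The routine $\Pi_0$ applies Double at digits $1,2,\dots,G$ in turn. This is allowed because $|I|\ge3h/4$ by (6), and because each move leaves the higher digits unchanged.

For $j\ge1$, the routine $\Pi_j$ does the following for $t=\ell_{j-1}+1,\dots,\ell_j$ in turn.

1. Apply Match to digits $1,\dots,t-1$. Let $S$ be the set of at most $d$ sites where these digits still differ.
2. Apply Push at digit $t$ to $S$.
3. Run $\Pi_{j-1}$.

We check that $(\ast_{j-1})$ holds at step 3, with the set $I\setminus S$. Before the round for $t$, the digits $t,\dots,\ell$ have not changed since $\Pi_j$ began, so they agree on $I$. After steps 1 and 2 we therefore have $x_i=y_i$ on $I\setminus S$, while the sites of $I\cap S$ are blocked above $t-1\ge\ell_{j-1}$. The sites outside $I$ remain blocked above $\ell_j$. Each round starts again from the same $I$, so the sets $S$ of different rounds do not accumulate.

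The surviving pair $(x,x)$ satisfies $(\ast_J)$. Running $\Pi_J$ from it uses Double $GW^J$ times. It uses each of Match and Push $W+\dots+W^J\le2W^J$ times. By (6) there are at most $r^3$ moves in total. They multiply $|F|$ by at least

$$\big(2^G(2r\Lambda)^{-2}\big)^{W^J}\ge2^{W^J}\ge2^{r^2},$$

which contradicts (5). ∎

## 4 Consequences

In this section "worst case" refers to all tasks on $n$ inputs that some sequential procedure learns with at most $h$ units.

**Small hidden weights.** Fix $K\ge1$ and allow hidden weights at most $n^K$. For large $n$ and $C\log n\le h\le n^{1/3}$, with $C$ depending on $K$, Theorems 1 and 2 show that the number of hidden units needed in the worst case is

$$\exp\Theta\big(h^{1/3}\log^{2/3}n\big).$$

This holds whether the output weights are all equal to one or are arbitrary real numbers. The worst case cost is nondecreasing in $h$. So, for any function $h=h(n)$, it is polynomial in $n$ if and only if $h=O(\log n)$.

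**Small output weights.** Now allow any number of hidden units with any real weights, and count only $U=\sum_{k\ge0}|u_k|$ for integer $u_k$. For all sufficiently large $h$ with $h\le n^{1/3}$, the least possible $U$ in the worst case is

$$\exp\Theta\big(\min\{h,\ h^{1/3}\log^{2/3}n\}\big).\tag{10}$$

The upper bound is the theorem of [1] for $h\le\log n$, and Theorem 1 otherwise.

For the lower bound, take a network for $f_{h,n}$ and let $F=\sum_ku_kS_k+u_0+1/2$. Then $f_{h,n}F\ge1/2$, and $\|F\|=O(Un\log n)$ by (2). Lemma 1 and Theorem 2 give $n^7U^2\ge e^{c\Delta}$. This proves (10) when $h\ge C\log n$ for a large constant $C$. For smaller $h$, apply the same bound to a task that uses only $\lfloor e^{h/C}\rfloor$ of the inputs.

**Procedures restricted to small weights.** By the theorem of [1], a sequential procedure that uses only weights at most $n^K$ produces a network to which Theorem 2 applies. For $C\log n\le h\le n^{1/3}$ it therefore needs $e^{\Omega(\Delta)}$ units on $f_{h,n}$, where $h$ unrestricted units suffice. Both separations asked about in the conclusion of [10] thus hold already for lists whose length is any unbounded multiple of $\log n$.

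In summary, the result of sequential learning can always be realized with one hidden layer, unit output weights and hidden weights at most $\lceil\sqrt n\rceil$, at the price of more hidden units. For $C\log n\le h\le n^{1/3}$ that price is $\exp\Theta(h^{1/3}\log^{2/3}n)$ in the worst case, and unlimited precision in one layer alone changes at most the constant in the exponent. We have not determined that constant, nor the exact order for $h>n^{1/3}$.
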